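# Active Constraints and Limit Distribution of Shape-restricted Polynomial Calibration

Claude

*Autonomous unpublished manuscript*

***Abstract*—Shape-restricted polynomial regression calibrates a classifier by fitting a non-decreasing polynomial of degree $k$ to $N$ binary labels. Monotonicity imposes infinitely many inequalities, of which a non-constant fit can make at most $(k-1)/2$ active inside the score range. This paper asks how many are really active, and what they do to the estimate. For a smooth, strictly increasing calibrating function, the active fraction of this maximum tends to zero when $1\ll k\ll N^{1/3}$ and to one when $k\gg N^{1/3}$. For every $k\le N^{2/3}$ the expected shortfall is $O(N^{1/3})$. The limit distribution and exact asymptotic risk are obtained from the threshold upward. At the threshold the limit is a band-limited analogue of Chernoff's distribution. Above it the estimator is asymptotically equivalent to isotonic regression.**

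***Index Terms*—Probability calibration, monotone polynomials, active constraints, Chernoff's distribution, stochastic homogenization**

## I. Introduction

A binary classifier gives each sample a score $S$. Calibration estimates $f(s)=\mathbb P\{Y=1|S=s\}$ from independent pairs $\{(s_i,y_i)\}_{i=1}^N$. Wang, Li and Dang [1] proposed restricted polynomial regression (RPR) for this task. With the score range mapped to $[-1,1]$, it is

$$\hat f\in\arg\min_{p\in\mathcal P_k}\sum_{i=1}^N[p(s_i)-y_i]^2, \tag{1}$$

where $\mathcal P_k$ consists of the polynomials of degree at most $k$ with $p(-1)\ge0$, $p(1)\le1$ and $p'\ge0$ on $[-1,1]$. They solved (1) by semidefinite programming and proved consistency. They also bound the $\ell_1$-norm of the coefficients by $\lambda$. That bound is void once $\lambda\ge C^k$, which is the case considered here.

The requirement $p'\ge0$ is one inequality for each score. This paper asks how many of these inequalities are active at the solution, and how they shape it.

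Call $s\in(-1,1)$ a *flat point* if $\hat f'(s)=0$. Such a root has even multiplicity, so the number $m_N$ of flat points of a non-constant fit is at most $k_*=\lfloor(k-1)/2\rfloor$. Put $m_N=k_*$ if $\hat f$ is constant, and let $d_N=k_*-m_N$. One might expect few flat points when $f'>0$, and [1] regards monotonicity as protection against oscillation. The findings are as follows.

(1) *Saturation.* For every degree,
$$\mathbb E d_N\le C(N^{1/3}+kN^{-1/3}).$$
Thus for $k\gg N^{1/3}$ almost all roots of $\hat f'$ are real, and the fit is a staircase with nearly as many steps as its degree permits. For $1\ll k\ll N^{1/3}$ there are only $o(k)$ flat points.

(2) *Limit distribution.* If $k/N^{1/3}\to c\in(0,\infty]$, the error at a new score, multiplied by $N^{1/3}$, converges in distribution and in second moment. The limit is built from a family that joins the normal law to Chernoff's law.

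(3) *Comparison with isotonic regression (IsoReg) [2].* The two estimators are asymptotically equivalent exactly when $c=\infty$. The limiting risk of RPR never exceeds $2^{4/3}$ times that of IsoReg. Averaged uniformly over $\sqrt c$ in any interval $(0,\sqrt{c_{\max}})$, it is strictly smaller.

Section II discusses earlier results. Section III develops a counting inequality and the limit problem. Section IV states and proves the theorems, and Section V concludes.

Throughout, $n=N^{1/3}$ and $\sigma^2=f(1-f)$. The score has density $\rho$, distribution function $F$ and empirical distribution function $F_N$. The norms of $L_2(F)$ and $L_2(F_N)$ are $\|\cdot\|$ and $\|\cdot\|_N$. $\mathcal M$ is the set of non-decreasing maps $[-1,1]\to[0,1]$, and $\tilde f$ is a least squares fit over $\mathcal M$. Minimizers are chosen measurably. Constants $C,c_0>0$ do not depend on $N$ or $k$ and may change between occurrences.

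## II. Related work

### A. Isotonic methods

IsoReg has a cube-root limit given by Chernoff's distribution [3], [4]. Transitions from normal to Chernoff limits at resolution $N^{1/3}$ are known for grouped densities [5] and isotonized kernel estimators [6], [7]. The closest result is that of Tang, Banerjee and Kosorok [8], for binary responses on a grid. Kieffer and Rohde [9] describe another transition, caused by a vanishing slope.

Meyer and Woodroofe [10] used Stein's identity to bound the expected number of isotonic levels by $O(N^{1/3})$ under Gaussian errors. That number is the dimension of a face of the monotone cone, and $d_N$ plays a similar role for RPR. Their argument suggests the order in finding (1), but it does not apply to binary labels. For binary IsoReg, the worst-case number of levels has order $N^{2/3}$ [11].

### B. Polynomial and spline methods

Consistency of sum-of-squares regression is proved in [1], [12]. For constrained splines and series, rates are available [13], [14], in particular when the constrained and unconstrained fits eventually coincide. Kato and Kuriki [15] study the cone of nonnegative polynomials at fixed degree. Bishop [16] constructs uniform approximations by polynomials with only real critical points. Finding (1) shows that least squares comes close to this property by itself.

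### C. Comments and challenge

The non-Gaussian limits in [3]–[9] rest on a formula for the estimator as the slope of a convex minorant. RPR has no such formula, and a polynomial cannot be changed on one interval alone. I know of no earlier count of its active constraints at growing degree, and no limit law in this regime with the constraints active.

The count below combines duality with a trace bound of the kind used to count eigenvalues. The limit law adapts two-scale convergence in the mean [17] and stochastic unfolding [18] from homogenization theory.

## III. Methodology

### A. Counting flat points

**Lemma 1.** *There is a number $\mu_0$ such that $R(s)=\mu_0+\sum_{s_i\le s}[y_i-\hat f(s_i)]$ has the following properties. First, $R(\pm1)\ge0$, and $\int_{-1}^1Rq\ge0$ for every polynomial $q$ of degree less than $k$ that is nonnegative on $[-1,1]$. Second, for every $\tau>0$,*

$$d_N\le\frac k2\int_{-1}^1\Big(1-\frac{R(s)}\tau\Big)_+\frac{ds}{\sqrt{1-s^2}}. \tag{2}$$

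*Proof of Lemma 1.* Almost surely no score equals $\pm1$. The constant $1/2$ satisfies both range constraints strictly, so they have multipliers $\mu_0,\mu_1\ge0$. For every non-decreasing $Q$ of degree at most $k$,

$$\sum_i[\hat f(s_i)-y_i]Q(s_i)-\mu_0Q(-1)+\mu_1Q(1)\ge0,$$

with equality for $Q=\hat f$. Taking $Q=\pm1$ gives $R(1)=\mu_1$. Integration by parts then turns the left side into $\int RQ'$, which proves the first assertion.

By the truncated moment theorem [19], a functional with this positivity is represented by a measure $\nu\ge0$ on $[-1,1]$. That is, $\int Rq=\int q\,d\nu$ whenever $\deg q<k$. Since $\int R\hat f'=0$, the measure is carried by the zeros of $\hat f'$.

Assume $d_N>0$. The polynomials of degree less than $k_*$ that vanish at all flat points form a space of dimension $d_N$. Take a basis $(e_j)$ that is orthonormal for the weight $1-s^2$, and put $\Gamma=(1-s^2)\sum_je_j^2$. Then $\int\Gamma=d_N$ and $\int R\Gamma=0$, so

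$$d_N=\int(1-R/\tau)\Gamma.$$

For each $s$, we have $\Gamma(s)=q(s)$ for some $q(t)=(1-t^2)e(t)^2$ with $e$ a unit vector of the space. This $q$ has a primitive of degree at most $k$ bounded by $1/2$. Bernstein's inequality gives $\Gamma(s)\le k/(2\sqrt{1-s^2})$, and (2) follows. □

### B. The limit problem

Let $\Omega$ be the path space of a two-sided Brownian motion $W$, and write $\|\cdot\|_2$ for the norm of $L_2(\Omega)$. The maps

$$\theta_uW=W(u+\cdot)-W(u),\qquad \Sigma_TW=T^{-1/2}W(T\cdot)$$

preserve its law. Each $X\in L_2(\Omega)$ generates a stationary process $X(u)=X\circ\theta_u$.

For $a>0$ and $0<b\le\infty$, let $\mathcal K(a,b)$ be the set of $X$ such that $X(u)+au$ is non-decreasing and the spectral measure of $X(\cdot)$ is carried by $[-b,b]$. This set is closed and convex. We use right-continuous versions. If $b<\infty$, the paths are smooth, their Fourier transforms are supported in $[-b,b]$, and all derivatives are stationary and square integrable.

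We need to pair $X$ with white noise. If $A,A'\in L_2(\Omega)$ and $A(\cdot)$ has continuous derivative $A'(\cdot)$, integration by parts and stationarity give

$$\mathbb E[XA']=-\mathbb E\int_0^1A\,dX. \tag{3}$$

The variation of $X$ on $[0,1]$ is at most $X(1)-X(0)+2a$. For $0<\epsilon\le1$ put

$$W^\epsilon(u)=\frac1\epsilon\int_0^\epsilon W(u+t)\,dt,\qquad \Lambda_\epsilon(X)=\mathbb E[X\dot W^\epsilon(0)].$$

Let $\delta(\epsilon)$ be the $L_2$-norm of $\sup|W(u+t)-W(u)|$ over $0\le u\le1$ and $0\le t\le\epsilon$. It tends to zero with $\epsilon$. Applying (3) to $A=W^\epsilon-W^{\epsilon'}$ shows that $\Lambda=\lim_{\epsilon\to0}\Lambda_\epsilon$ exists on $\mathcal K(a,\infty)$, with

$$|\Lambda(X)-\Lambda_\epsilon(X)|\le2\delta(\epsilon)(a+\|X\|_2). \tag{4}$$

Hence $\Lambda$ is affine, grows at most linearly, and is weakly continuous on bounded sets. The problem

$$v(b)=\max_{X\in\mathcal K(1,b)}\{2\Lambda(X)-\|X\|_2^2\} \tag{5}$$

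therefore has a unique solution $Z_b$. Write $r_b=\mathbb EZ_b^2$. Directly from the definitions,

$$X\mapsto\alpha X\circ\Sigma_T\ \text{ maps }\mathcal K(1,b)\text{ onto }\mathcal K(\alpha/T,b/T)\text{ and multiplies }\Lambda\text{ by }\alpha T^{-1/2}. \tag{6}$$

**Lemma 2.**

*(a) For $b<\infty$, $Z_b$ is the projection of $\xi_b=\int\frac{\sin bu}{\pi u}dW(u)$ onto $\mathcal K(1,b)$. Moreover $r_b\le b/\pi$, and $Z_b\sqrt{\pi/b}$ tends in law to $N(0,1)$ as $b\to0$.*

*(b) $Z_\infty$ has the law of $4^{1/3}\arg\min_u\{W(u)+u^2\}$, and $Z_b\ne Z_\infty$ for $b<\infty$.*

*(c) Both $v(b)$ and $Z_b\in L_2(\Omega)$ are continuous on $(0,\infty]$. For $b<\infty$,*

$$r_b\le2^{4/3}r_\infty,\qquad\int_0^1r_{bt^2}\,dt=\frac{v(b)}3<r_\infty. \tag{7}$$

*Proof of Lemma 2.* (a) The spectral projection of $\dot W^\epsilon(0)$ onto $[-b,b]$ tends to $\xi_b\sim N(0,b/\pi)$. So $\Lambda(X)=\mathbb E[X\xi_b]$ on $\mathcal K(1,b)$. Since this set contains $0$, the first two claims follow.

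By (6), $b^{-1/2}\|Z_b-\xi_b\|_2$ is the distance from $\xi_1$ to $\mathcal K(b^{-3/2},1)$. Truncate $\xi_1$ at a high level, and convolve its path with a Schwartz kernel whose transform is supported in $[-1,1]$ and approximates the indicator of that interval. The result has a bounded derivative and can be made arbitrarily close to $\xi_1$. Hence the distance tends to zero.

(b) Let $\check W$ be the greatest convex minorant of $W(u)+u^2/2$. Put

$$Z(u)=\check W'(u)-u,\qquad D(u)=W(u)+u^2/2-\check W(u)\ge0.$$

Both processes are stationary. Their local suprema are square integrable, because $\check W$ is convex and lies between $\min_t\{W(t)+t^2/2\}$ and $W(u)+u^2/2$. Also $dW=dD+Z\,du$. Apply (3) to the moving average of $D$ and let its width tend to zero. For $X\in\mathcal K(1,\infty)$ this gives

$$\Lambda(X)-\mathbb E[XZ]=\mathbb ED-\mathbb E\int_0^1D\,d(X(u)+u)\le\mathbb ED.$$

Equality holds for $X=Z$, because $\check W'$ increases only where $D=0$. This is the optimality condition for (5), so $Z_\infty=\check W'(0)$.

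This slope has the stated law, and $\check W'$ is a non-constant step function [4]. Elements of $\mathcal K(1,b)$ have continuous paths when $b<\infty$, so $Z_b\ne Z_\infty$.

(c) Strong concavity gives $\|Z_b-Z_{b'}\|_2^2\le v(b')-v(b)$ for $b<b'\le\infty$. Hence $v(b)<v(\infty)$, and $r_b$ and $\Lambda(Z_b)$ are bounded in $b$. Convolving $Z_\infty$ with Fejér kernels shows that $v(b)\to v(\infty)$. By (6) with $\alpha=T$,

$$v(b/T)\ge2\sqrt T\,\Lambda(Z_b)-T^2r_b, \tag{8}$$

with equality at $T=1$. Thus $v$ is locally Lipschitz, which completes the continuity claims.

Differentiating (8) at $T=1$ gives $v(\infty)=3r_\infty$, and $2bv'(b)=3r_b-v(b)$ for almost every finite $b$. Integrating $(\sqrt b\,v)'=3r_b/(2\sqrt b)$ proves the identity in (7). Finally, $tZ_b$ is feasible for $0\le t\le1$, so $\Lambda(Z_b)\ge r_b$. Taking $T=2^{-2/3}$ in (8) yields $3r_\infty\ge3\cdot2^{-4/3}r_b$. □

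The relation $v(\infty)=3r_\infty$ is a relative of a known second-moment identity for Chernoff's law [20].

## IV. Theoretical analysis

Subsection A counts the active constraints, and Subsection B derives the limit distribution. Two sets of assumptions are used.

**(A1)** On $[-1,1]$, $\rho$ is bounded away from $0$ and $\infty$, and $f$ is Lipschitz with $0<f<1$.

**(A2)** In addition to (A1), $\rho$ is Lipschitz, and $f$ has a continuous positive derivative on $[-1,1]$.

Under (A2), simultaneous approximation [21] provides polynomials $f_k$ of degree at most $k$ with $\|f_k-f\|_\infty=o(1/k)$ and $\|f_k'-f'\|_\infty\to0$. In particular $f_k\in\mathcal P_k$ for large $k$.

Put $A_N(s)=\sum_{s_i\le s}[y_i-f(s_i)]$, $V(s)=\int_{-1}^s\sigma^2\rho$ and $\ell=V(1)$.

**Lemma 3.** *Assume (A1).*

*(a) The sample can be coupled with $W$ so that $e_N=\sup_s|A_N(s)-nW(nV(s))|$ satisfies $\mathbb P\{e_N>C(\log N+t)\}\le Ce^{-t}$ for $t>0$.*

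*(b) There is a random $\Delta_N$ with $\mathbb E\Delta_N^2\le C/N$ such that, for all $g\in\mathcal M$,*

$$|g-f|(s)\le\frac{C\|g-f\|^{2/3}}{(1-|s|)^{1/3}},\qquad\big|\|g-f\|_N^2-\|g-f\|^2\big|\le C\Delta_N\|g-f\|^{2/3}. \tag{9}$$

*Proof of Lemma 3.* (a) Generate $(S,Y)$ from one uniform variable, using the conditional quantile function of $S$ on each of two subintervals. Then $\phi_s=(Y-f(S))\mathbb I\{S\le s\}$ has variation at most $C$ in that variable. It has mean zero, and $\mathbb E\phi_s\phi_{s'}=V(\min(s,s'))$.

The Komlós–Major–Tusnády theorem [22] couples the centered uniform counting process with $\sqrt N$ times a Brownian bridge, with uniform error obeying the stated tail bound. Integrate $\phi_s$ against both processes by parts. The resulting Gaussian process has covariance $NV(\min(s,s'))$, so it can be written as $nW(nV(s))$.

(b) If $|g-f|(s)=t$, then $|g-f|\ge t/2$ on an adjacent interval of length $c_0t(1-|s|)$. This gives the first bound. The second follows by integrating $\int(g-f)^2d(F_N-F)$ by parts, with

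$$\Delta_N=\sup_s\frac{|F_N-F|(s)}{(1-|s|)^{1/3}}.$$

By Doob's inequality, the supremum of $(F_N-F)^2$ over $1-|s|\le2^{-j}$ has mean at most $C2^{-j}/N$. Summing with weights $2^{2j/3}$ bounds $\mathbb E\Delta_N^2$. □

### A. Number of active constraints

**Theorem 4.**

*(a) Under (A1), $\mathbb Ed_N\le C(n+k/n)$ for all $N$ and $k$.*

*(b) Under (A2), for every $\epsilon>0$ there is $c>0$ such that $\limsup\mathbb Em_N/k\le\epsilon$ whenever $k\to\infty$ and $k\le cn$.*

Part (a) does not require $f$ to be monotone. Part (b) shows that its bound $O(n)$ for $k\le n^2$ cannot be improved uniformly in $k$.

The theorem has two immediate consequences. A non-constant fit has at least $2m_N-1\ge k-3-2d_N$ inflection points, out of a possible $k-2$. Also, the matrices $\mathbf U,\mathbf V$ in the semidefinite programs of [1] have order at most $k_*+1$ and annihilate the monomial vector at each flat point. Both therefore have rank at most $d_N+1$.

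The proof needs an estimate for a standard Brownian motion $B$.

**Lemma 5.** *Let $t\ge1$ and $J\ge t^4$. Then*

$$\mathbb P\Big\{B(w)\ge-t(1+w)^{1/4}-\frac{zw}{\sqrt J}\text{ on }[0,J]\Big\}\le\frac{Ct^2}{\sqrt J}\times\begin{cases}1+z,&z\ge0,\\ e^{2|z|-z^2/2},&z<0.\end{cases}$$

*Proof of Lemma 5.* Let $E_T$ be the event that $B(w)\ge-t(1+w)^{1/4}$ on $[0,T]$. Uchiyama [23] showed that the probability of staying above $-h$ on $[0,T]$ is $O(T^{-1/2})$ when $h$ is positive, continuous and concave with $\int_1^\infty h(w)w^{-3/2}dw<\infty$. Scaling time by $t^4$ gives $\mathbb P(E_T)\le Ct^2/\sqrt T$ for all $T>0$.

By the Cameron–Martin formula, the probability in the lemma equals $\mathbb E[e^{zB(J)/\sqrt J-z^2/2};E_J]$. On $E_J$ we have $B(J)\ge-2\sqrt J$, which settles $z<0$.

For $z\ge0$, restrict to $[0,T]$ with $T=J/(1+z)^2$ and raise the drift to $T^{-1/2}$. The probability is then at most $\mathbb E[e^{B(T)/\sqrt T};E_T]$. Let $E'$ be the event that $B$ reaches $\sqrt T$ by time $T$ without first crossing the boundary. The strong Markov property gives $\mathbb P(E')\le C\mathbb P(E_T)$, and bounds the expectation by $e\mathbb P(E_T)+e^{3/2}\mathbb P(E')$. □

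*Proof of Theorem 4(a).* We may assume that $N$ is large and $k\ge n$. Put $K=\min(k,n^2)$ and $\tau=\sqrt{N/K}\ge\sqrt n$.

Let $\mathcal E$ be the event that $e_N\le\sqrt n$ and that every interval $I\subset[-1,1]$ contains between $c_0N|I|-n$ and $CN|I|+n$ scores. Lemma 3 and binomial tail bounds on a grid of mesh proportional to $n/N$ give $\mathbb P(\mathcal E^c)\le C/N$. We claim that, for each $s\in(-1,1)$,

$$\mathbb E[(1-R(s)/\tau)_+;\mathcal E]\le\frac C{1+J},\qquad J=\min\{K/n,\ KV(s),\ K(\ell-V(s))\}. \tag{10}$$

Inserting (10) into (2) gives $\mathbb Ed_N\le Ck(n/K+K^{-1/2}+1/N)\le Ckn/K$, which is (a). It remains to prove (10).

(i) *Test measures.* Give each $s'\in[-1,1]$ the coordinate $u=K(V(s')-V(s))$, and call these coordinates admissible. For each admissible $w$ there is a probability measure $\beta_w$ on $[-1,1]$ with

$$\int R\,d\beta_w\ge0,\qquad\int(u-w)^2d\beta_w\le C. \tag{11}$$

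At the two endpoints take point masses. At an interior point $s_0$ take the Jackson-type density proportional to

$$\left[\frac{\sin\big((2j+1)\arcsin((s'-s_0)/2)\big)}{s'-s_0}\right]^4,\qquad j=\lfloor(K-1)/8\rfloor.$$

This is a polynomial in $s'$ of degree $8j<k$. It is at most $C\min(K,|s'-s_0|^{-1})^4$, and at least $c_0K^4$ within distance $c_0/K$ of $s_0$. These bounds and Lemma 1 give (11).

(ii) *Comparison with Brownian motion.* The process

$$B(u)=\frac n\tau\big[W(nV(s)+nu/K)-W(nV(s))\big]$$

is a standard two-sided Brownian motion. Let $O_j$ be its oscillation on $[j,j+1]$, and put

$$\Theta=\max\Big\{1,\sup_{j\in\mathbb Z}\frac{O_j}{(1+|j|)^{1/4}}\Big\}.$$

Then $\mathbb E\Theta<\infty$ and $|B(u)-B(w)|\le C\Theta(1+|w|)^{1/4}(1+|u-w|)^2$.

Let $L(s')=K(F_N(s')-F_N(s))$ and $\gamma=\tau(f(s)-\hat f(s))$. On $\mathcal E$ we have $uL\ge0$ and $c_0|u|-1\le|L|\le C|u|+1$. Hence $\omega(w)=\int L\,d\beta_w$ satisfies $c_0\le\omega(w)/w\le C$ for $|w|\ge w_0$, where $w_0\ge1$ is a constant.

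Since $\hat f$ is monotone, replacing each $\hat f(s_i)$ by $\hat f(s)$ can only increase $R(s')-R(s)$. This holds on both sides of $s$. Using the Lipschitz property of $f$, we obtain on $\mathcal E$

$$\frac{R(s')}\tau\le\frac{R(s)}\tau+B(u)+2+\frac{C\tau}K(1+u^2)+\gamma L(s').$$

Here $\tau/K=(n/K)^{3/2}\le\min(1,J^{-3/2})$. Integration against $\beta_w$ gives

$$0\le\frac{R(s)}\tau+B(w)+C\Theta(1+|w|)^{1/4}+\frac{C\tau}Kw^2+\gamma\omega(w). \tag{12}$$

Let $\iota=\pm1$ be the sign of $\gamma$. At the admissible point $w$ nearest to $-\iota w_0$ we have $\gamma\omega(w)\le0$. Therefore

$$(1-R(s)/\tau)_+\le C\Theta. \tag{13}$$

This proves (10) when $J\le w_0$.

(iii) *A small $R(s)$ forces persistence.* Let $J>w_0$ and $R(s)\le\tau$, and put $z=\lfloor|\gamma|\sqrt J\rfloor$. For $w_0\le w\le J$, (12) gives

$$\begin{aligned}B(\iota w)&\ge-t(1+w)^{1/4}-C(1+z)w/\sqrt J,\\ B(-\iota w)&\ge-t(1+w)^{1/4}-(C-c_0z)w/\sqrt J,\end{aligned} \tag{14}$$

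with $t=C_1\Theta$. The second inequality at $w_0$ implies $z/\sqrt J\le C\Theta$. After enlarging $C_1$, both inequalities thus hold on $[0,J]$.

For deterministic $t\ge1$, let $\mathcal S_t$ be the event that (14) holds on $[0,J]$ for some sign $\iota$ and some integer $z\ge0$. The two halves of $B$ are independent. Multiplying the bounds of Lemma 5 and summing over $z$ gives

$$\mathbb P(\mathcal S_t)\le Ct^4/J. \tag{15}$$

This bound is trivial when $t^4>J$.

(iv) *The random level.* By (13), it suffices to show that $\mathbb E[\Theta;\mathcal S_{C_1\Theta}]\le C/J$. The event $\Theta=1$ is covered by (15).

If $t/2<\Theta\le t$ with $t\ge2$, some $j$ has $t/2<O_j(1+|j|)^{-1/4}\le t$. Fix such a $j$ and replace the increments of $B$ on $[j,j+1]$ by an independent copy. The new path is independent of $O_j$. With a fixed positive probability the copy has oscillation at most one, and then $B(w)$ changes by at most $4t(1+|w|)^{1/4}$ for every $w$. Hence

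$$\mathbb P(t/2<\Theta\le t,\ \mathcal S_{C_1t})\le C\,\mathbb P(\mathcal S_{(C_1+4)t})\sum_j\mathbb P\{O_j>\tfrac t2(1+|j|)^{1/4}\}\le\frac{Ct^4e^{-c_0t^2}}J.$$

Multiply by $t$ and sum over $t=2,4,8,\ldots$ to obtain (10). □

*Proof of Theorem 4(b).* (i) Let $k\le n$ and $p=\hat f-f_k$. The empirical projection of the noise onto polynomials of degree at most $k$ has mean squared norm at most $(k+1)/N$. Comparing the losses of $\hat f$ and $f_k$ therefore gives $\mathbb E\|\hat f-f\|_N^2\le Ck/N+o(k^{-2})$. By (9) and Young's inequality, passing to $\|\cdot\|$ costs a factor of two and a term $C\mathbb E\Delta_N^{3/2}=o(n^{-2})$. Thus

$$k^2\,\mathbb E\|p\|^2\le Ck^3/N+o(1). \tag{16}$$

(ii) Put $T(\varphi)=\sin^3\varphi\,\hat f'(\cos\varphi)$ and $G(\varphi)=\sin^3\varphi\,p'(\cos\varphi)$. With $P=\sin\varphi\,p(\cos\varphi)$ we have $G=P\cos\varphi-P'\sin\varphi$. Bernstein's inequality in $L_2$ gives $\int_0^{2\pi}G^2\le Ck^2\|p\|^2$.

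Let a star denote the Hardy–Littlewood maximal function. Fix $0<\eta<1/2$, put $c_1=\frac14\min f'$, and define the open subsets of the circle

$$E=\{G^*>c_1\eta^3\},\qquad\mathcal B=E\cup\{|\sin\varphi|<\eta\}.$$

The maximal inequality gives $|E|\le C_\eta k^2\|p\|^2$. For large $k$ and $\varphi\notin\mathcal B$, we have $|T(\varphi)|\ge c_1\eta^3$ and $T^*(\varphi)\le C$.

Choose $\kappa$ whose Fourier transform $\hat\kappa$ is smooth, compactly supported and equal to one on $[-3,3]$. For complex $z$,

$$|T(\varphi+z)|=\Big|\int\kappa(t+kz)T(\varphi-t/k)\,dt\Big|\le Ce^{Ck|z|}T^*(\varphi).$$

By Jensen's formula at an endpoint, a component of $\mathcal B$ of length $l$ contains at most $Ckl+C_\eta$ zeros of $T$. By Cauchy's estimate it contains none if $l<c_\eta/k$. All but at most two components lie in $E$. Consequently

$$m_N\le Ck\eta+C_\eta(1+k|E|).$$

This also holds if $\mathcal B$ is the whole circle, since then $|E|\ge1$. By (16), $\limsup\mathbb Em_N/k\le C\eta+C_\eta c^3$. Choose $\eta$ and then $c$. □

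### B. Limit distribution

**Theorem 6.** *Assume (A2) and $k/n\to c\in(0,\infty]$. Put*

$$\alpha(s)=\Big(\frac{\sigma^2f'}\rho\Big)^{1/3},\qquad b(s)=\frac c{\sqrt{1-s^2}}\Big(\frac{\sigma^2}{\rho f'^2}\Big)^{1/3}.$$

*Let $S$ be a new score, independent of the sample and of $W$. Then*

$$n\big(\hat f(S)-f(S),\ \tilde f(S)-f(S)\big)\longrightarrow\alpha(S)\big(Z_{b(S)},Z_\infty\big)$$

*in distribution, with convergence of all second moments.*

The excess Brier risk thus satisfies

$$n^2\mathbb E\|\hat f-f\|^2\to\mathcal R(c):=\mathbb E[\alpha(S)^2r_{b(S)}],$$

and the corresponding limit for IsoReg is $\mathcal R(\infty)$. Lemma 2 and the identity $\alpha^2b\rho=c\sigma^2/\sqrt{1-s^2}$ give the following.

**Corollary 7.** *Under the same assumptions, $n^2\mathbb E\|\hat f-\tilde f\|^2\to0$ if and only if $c=\infty$. For every finite $c$,*

$$\mathcal R(c)\le\min\{c/4,\ 2^{4/3}\mathcal R(\infty)\},\qquad\int_0^1\mathcal R(ct^2)\,dt<\mathcal R(\infty).$$

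To prove the theorem, regard functions of $s$ as functions of $x=V(s)\in[0,\ell]$. For a random function $h$ put $[h]^2=\mathbb E\int_0^\ell h^2\sigma^{-2}dx=\mathbb E\|h\|^2$. Each estimator maximizes, over its class, the gain

$$G_N(g)=\frac2n\int(g-f)\,dA_N-n^2\|g-f\|_N^2.$$

**Lemma 8.** *For every random $g\in\mathcal M$, with $h=n(g-f)$,*

$$\Big|\mathbb EG_N(g)-2\mathbb E\int_0^\ell h(x)\dot W^\epsilon(nx)\,dx+[h]^2\Big|\le C(\delta(\epsilon)+n^{-1/6})(1+[h]).$$

*Proof of Lemma 8.* By (9), replacing $\|\cdot\|_N$ by $\|\cdot\|$ costs at most $Cn^{-1/6}[h]^{2/3}$ in mean. It remains to integrate $g-f$ against the differential of $A_N/n-W^\epsilon(nx)$.

Cut $[0,\ell]$ at the multiples of $1/n$. On the $j$th piece $I_j$, let $v_j$ be the variation of $g-f$, and let $M_j=\sup|W-W^\epsilon|(nx)$. Then $\|M_j\|_2\le\delta(\epsilon)$. Integration by parts bounds the integral by $Ce_N/n+\sum_jM_jv_j$, plus boundary terms of mean at most $2\delta(\epsilon)$.

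The first piece and the last two have $v_j\le2$. For the others, monotonicity bounds the increment of $g$ by the difference of its averages over the neighboring pieces. Hence

$$v_j\le C/n+\int_{I_{j-1}\cup I_{j+1}}|h|.$$

Over these pieces $\mathbb E\sum v_j^2\le C(1+[h]^2)/n$, while $\mathbb E\sum M_j^2\le Cn\delta(\epsilon)^2$. The Cauchy–Schwarz inequality and Lemma 3(a) finish the proof. □

The next lemma carries a band limit through a change of variable. Write $\kappa_n*\Phi(t)=\int\kappa(w)\Phi(t-w/n)\,dw$.

**Lemma 9.** *Let $\chi$ and $\psi'$ be bounded and Lipschitz on $\mathbb R$, and let $\kappa$ be a Schwartz function. Let $X$ be a function with Fourier transform supported in $[-\beta,\beta]$ and $|X(u)|+|X'(u)|\le M(1+|u|/n)$. Suppose that $\hat\kappa$ is constant near $[-\beta|\psi'(t)|,\beta|\psi'(t)|]$ whenever $\chi(t)\ne0$. Then $\Phi(t)=\chi(t)X(n\psi(t))$ satisfies*

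$$|\kappa_n*\Phi-\hat\kappa(0)\Phi|\le CM/n$$

*on bounded sets, with $C$ independent of $X$, $\beta$ and $n$.*

*Proof of Lemma 9.* Taylor expansion gives

$$\Phi(t-w/n)=\chi(t)X(n\psi(t)-\psi'(t)w)+O(M(1+|w|)^3/n).$$

By the spectral assumption, the first term integrates against $\kappa$ to $\hat\kappa(0)\Phi(t)$. □

*Proof of Theorem 6.* Let $g_N$ be either estimator, and let $h_N=n(g_N-f)$. For IsoReg, read $c=\infty$ and $k=N$ below. Define

$$a(x)=\frac{df}{dx}=\frac{f'(s)}{\sigma^2\rho},\qquad\beta(x)=\frac c{\sigma^2\rho\sqrt{1-s^2}},$$

$$\Psi(x)=\max_{X\in\mathcal K(a(x),\beta(x))}\{2\Lambda(X)-\sigma^{-2}\|X\|_2^2\}. \tag{17}$$

Apply (6) with $T=(\sigma^2/a)^{2/3}$. The unique maximizer in (17) is $H^*(x)=\alpha Z_b\circ\Sigma_T$, and $\Psi=(\sigma a)^{2/3}v(\beta T)$. We show that the limiting gain is $\int\Psi$ and that only $H^*$ can attain it.

(i) *Unfolding.* We have $\mathbb EG_N(g_N)\ge\mathbb EG_N(f_k)\to0$. Lemma 8 with $\epsilon=1$ shows that $[h_N]$ is bounded.

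Realize the sample as a function of $W$ and an independent uniform variable $\zeta$, and set

$$H_N(x,W,\zeta)=h_N(x,\theta_{-nx}W,\zeta).$$

Extend both functions by zero outside $[0,\ell]$. Then $[H_N]=[h_N]$. From any subsequence extract one along which $H_N\rightharpoonup H$ weakly and $[H_N]\to L$. Translation by $u/n$ does not affect weak limits, so for fixed $u$,

$$h_N(x+u/n,\theta_{-nx}W,\zeta)=H_N(x+u/n,\theta_uW,\zeta)\rightharpoonup H(x,\theta_uW,\zeta). \tag{18}$$

(ii) *The limit is feasible.* For $u>0$ and interior $x$,

$$h_N(x+u/n)-h_N(x)\ge-a(x)u+o(1).$$

By (18), $H(x,\cdot,\zeta)\in\mathcal K(a(x),\infty)$ for almost every $(x,\zeta)$.

Suppose $c<\infty$. Fix a compact interval $I\subset(0,\ell)$, a number $\beta_0>\max_I\beta$, and a Schwartz function $\kappa$ with $\hat\kappa=0$ on $[-\beta_0,\beta_0]$. Let $\chi_0$ be a smooth cutoff equal to one near $I$, with $\beta<\beta_0$ on its support. Apply Lemma 9 with

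$$X(u)=n\sin^2(u/n)\,(\hat f-f_k)\big|_{s=-\cos(u/n)},\qquad\chi=\frac{\chi_0}{1-s^2},$$

and with $\psi(x)=\arccos(-s)$ near the support of $\chi_0$. Note that $c\psi'=\beta$ there.

The bandwidth of $X$ is $(k+2)/n\to c$. By (9) and Bernstein's inequality we may take $M=C(1+n\|\hat f-f\|^{2/3})$, so $\mathbb EM/n\to0$. Since $n\|f_k-f\|_\infty\to0$, $|h_N|\le n$ and $\kappa$ decays rapidly, it follows that $\mathbb E\int_I|\kappa_n*h_N|\to0$. By (18),

$$\int\kappa(w)H(x,\theta_{-w}W,\zeta)\,dw=0\quad\text{for almost every }x\in I,\ W,\ \zeta.$$

Countably many choices of $I,\beta_0,\kappa$ show that $H(x,\cdot,\zeta)\in\mathcal K(a(x),\beta(x))$ almost everywhere.

(iii) *A competing polynomial.* Fix $\eta>0$. By Lemma 2(c), the value in (17) is continuous in $a$ and $\beta$. At each interior $x$ it is therefore nearly attained with a strictly smaller slope and a strictly smaller, finite bandwidth. The same choice works near $x$.

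Since $\Psi$ is bounded, compactness gives finitely many disjoint closed intervals $I_j\subset(0,\ell)$, smooth cutoffs $0\le\chi_j\le1$ supported in them, and elements $X_j\in\mathcal K(a_j,\beta_j)$ such that $a_j<\min_{I_j}a$, $\beta_j<\min_{I_j}\beta$, and

$$\sum_j\int\big[2\chi_j\Lambda(X_j)-\chi_j^2\sigma^{-2}\|X_j\|_2^2\big]dx\ge\int\Psi-\eta. \tag{19}$$

Put $\Phi(x)=\sum_j\chi_j(x)X_j(nx)$ and

$$M=\sup_u\frac{\sum_j(|X_j|+|X_j'|+|X_j''|)(u)}{1+|u|/n}.$$

Summing second moments over unit intervals gives $\mathbb EM^2\le Cn$. Hence $\mathbb P\{M>n^{3/4}\}\to0$.

Substitute $x=\psi(\varphi):=V(-\cos\varphi)$, so that $\Phi$ is even and $2\pi$-periodic in $\varphi$. There is a finite $c'<c$ with $\beta_j|\psi'|<c'$ whenever $\psi\in I_j$, for all $j$. Choose an even real Schwartz function $\kappa$ whose transform is supported in $[-c',c']$ and equals one near all the bands $[-\beta_j|\psi'|,\beta_j|\psi'|]$ that occur. Then $\bar\Phi=\kappa_n*\Phi$ is an even trigonometric polynomial of degree at most $c'n\le k$. It is thus a polynomial in $s$ of the same degree.

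Apply Lemma 9 to $\Phi$, and to the terms $\chi_j\psi'X_j'(n\psi)$ of $\partial_\varphi\Phi/n$. The other terms of $\partial_\varphi\Phi$ are $O(M)$. We obtain

$$|\bar\Phi-\Phi|\le CM/n,\qquad|\partial_\varphi(\bar\Phi-\Phi)|\le CM.$$

Near $0$ and $\pi$ the function $\Phi$ vanishes, so the rapid decay of $\kappa''$ gives $|\partial_\varphi^2\bar\Phi|\le CM$ there. Since $\partial_\varphi\bar\Phi$ vanishes at $0$ and $\pi$, the second bound improves to $CM|\sin\varphi|$. Hence $|\partial_x(\bar\Phi-\Phi)|\le CM$ on all of $[0,\ell]$, and

$$\partial_x(f_k+\bar\Phi/n)\ge a-\sum_j\chi_ja_j-o(1)-CM/n.$$

When $M\le n^{3/4}$ and $N$ is large, this is positive, and $f_k+\bar\Phi/n$ is uniformly close to $f$. It therefore belongs to $\mathcal P_k$.

Let $g$ be this polynomial when $M\le n^{3/4}$, and $f_k$ otherwise. The variables $X_j(nx)^2$ are uniformly integrable by stationarity, so $[n(g-f)-\Phi]\to0$. Also $G_N(g_N)\ge G_N(g)$ for every outcome. Apply Lemma 8 to $g$, let $N\to\infty$ and then $\epsilon\to0$, and use (19). As $\eta$ is arbitrary,

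$$\liminf\mathbb EG_N(g_N)\ge\int_0^\ell\Psi. \tag{20}$$

(iv) *Strong convergence.* Unfolding turns $\dot W^\epsilon(nx)$ into $\dot W^\epsilon(0)$. Apply Lemma 8 to $g_N$ along the subsequence, and then let $\epsilon\to0$ using (4). Together with (20), this yields

$$\int_0^\ell\Psi\le\int_0^1\!\!\int_0^\ell\big[2\Lambda(H)-\sigma^{-2}\|H\|_2^2\big]dx\,d\zeta-\big(L^2-[H]^2\big).$$

By (ii) the integrand is at most $\Psi(x)$, with equality only at $H^*(x)$. Weak convergence gives $L\ge[H]$. Hence $H=H^*$ and $L=[H]$, so $[H_N-H^*]\to0$ along the whole sequence.

The same maps $\theta_{-nx}$ and $\Sigma_T$ serve both estimators, and they preserve joint laws at each $x$. Since $V(S)$ has density $\sigma^{-2}$, this $L_2$ convergence proves the theorem. □

## V. Conclusions and future work

The degree $N^{1/3}$ separates two kinds of behavior of RPR. Well below it, a vanishing fraction of the possible constraints is active. Well above it, almost all are active, and the semidefinite program reproduces isotonic regression to first order. At the threshold RPR is a distinct estimator, described by the variables $Z_b$.

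Several questions are not settled here. The first is whether $r_b<r_\infty$ for every finite $b$, which (7) establishes only on average. The second is whether $\mathbb Ed_N$ has exact order $N^{1/3}$ throughout $N^{1/3}\le k<N$. It also remains to extend Theorem 6 from a random test score to a prescribed one, and to an active $\ell_1$ bound.

## References

[1] Y. Wang, L. Li, and C. Dang, "Calibrating classification probabilities with shape-restricted polynomial regression," *IEEE Trans. Pattern Anal. Mach. Intell.*, 2019, doi:10.1109/TPAMI.2019.2895794.

[2] B. Zadrozny and C. Elkan, "Transforming classifier scores into accurate multiclass probability estimates," in *Proc. KDD*, 2002.

[3] H. D. Brunk, "Estimation of isotonic regression," in *Nonparametric Techniques in Statistical Inference*, 1970.

[4] P. Groeneboom, "Brownian motion with a parabolic drift and Airy functions," *Probab. Theory Related Fields*, vol. 81, 1989.

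[5] R. Zhang, J. Kim, and M. Woodroofe, "Asymptotic analysis of isotonic estimation for grouped data," *J. Statist. Plann. Inference*, vol. 98, 2001.

[6] A. van der Vaart and M. van der Laan, "Smooth estimation of a monotone density," *Statistics*, vol. 37, 2003.

[7] D. Anevski and O. Hössjer, "A general asymptotic scheme for inference under order restrictions," *Ann. Statist.*, vol. 34, 2006.

[8] R. Tang, M. Banerjee, and M. R. Kosorok, "Likelihood based inference for current status data on a grid: A boundary phenomenon and an adaptive inference procedure," *Ann. Statist.*, vol. 40, 2012.

[9] D. Kieffer and A. Rohde, "The weak-feature-impact phase transition of the NPMLE in monotone binary regression," arXiv:2504.09564.

[10] M. Meyer and M. Woodroofe, "On the degrees of freedom in shape-restricted regression," *Ann. Statist.*, vol. 28, 2000.

[11] R. Rossellini, R. F. Barber, Z. Ren, and J. A. Soloff, "An analysis of binary isotonic regression: degrees of freedom and implications for calibration," arXiv:2607.27301.

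[12] M. Curmei and G. Hall, "Shape-constrained regression using sum of squares polynomials," arXiv:2004.03853.

[13] M. C. Meyer, "Inference using shape-restricted regression splines," *Ann. Appl. Stat.*, vol. 2, 2008.

[14] D. Chetverikov and D. Wilhelm, "Nonparametric instrumental variable estimation under monotonicity," *Econometrica*, vol. 85, 2017.

[15] N. Kato and S. Kuriki, "Likelihood ratio tests for positivity in polynomial regressions," arXiv:1108.1033.

[16] D. L. Bishop, "Approximation by polynomials with only real critical points," arXiv:2501.02145.

[17] A. Bourgeat, A. Mikelić, and S. Wright, "Stochastic two-scale convergence in the mean and applications," *J. Reine Angew. Math.*, vol. 456, 1994.

[18] S. Neukamm and M. Varga, "Stochastic unfolding and homogenization of spring network models," *Multiscale Model. Simul.*, vol. 16, 2018.

[19] S. Karlin and W. J. Studden, *Tchebycheff Systems*. Interscience, 1966.

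[20] S. Janson, "Moments of the location of the maximum of Brownian motion with parabolic drift," *Electron. Commun. Probab.*, vol. 18, 2013.

[21] R. A. DeVore and G. G. Lorentz, *Constructive Approximation*. Springer, 1993.

[22] J. Komlós, P. Major, and G. Tusnády, "An approximation of partial sums of independent RV's, and the sample DF. I," *Z. Wahrsch. Verw. Gebiete*, vol. 32, 1975.

[23] K. Uchiyama, "Brownian first exit from and sojourn over one sided moving boundary and application," *Z. Wahrsch. Verw. Gebiete*, vol. 54, 1980.
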